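# The Exact Conditional Mutual Information of Classification, for Every Supersample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghifam, Negrea, Khisti, Roy and Dziugaite (2020) defined the conditional mutual information $\mathrm{CMI}^k$ of a learning algorithm for a supersample with $k$ candidates per training point. It interpolates between the measure of Steinke and Zakynthinou and the input–output mutual information. We determine how much of this information accurate classification requires, in the worst case over distributions and with no limit on the sample size. For every VC class, the optimum at vanishing error is an *integer* multiple of $\log k$. The integer does not depend on $k$, is at most the VC dimension, and is zero exactly for Littlestone classes. For every class definable in an o-minimal structure, which includes every fixed neural network architecture with the usual activations, the optimum at error $\varepsilon$ is exactly $(1-2\varepsilon)\,m\log k$. Here $m$ is the number of independent thresholds that the class contains. For halfspaces in $\mathbb R^d$, $m=d$. The lower bounds hold for randomized, improper learners at every sample size.

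## 1 Introduction

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class of classifiers, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. Write $R_{\mathcal D}(w)$ for the probability that the classifier $w$ errs. Call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has risk zero. A learner $\mathcal A$ maps a sample $S\sim\mathcal D^{\otimes n}$ to a random classifier $W$, which need not lie in $\mathcal H$.

For $k\ge2$, draw a $k\times n$ table $\tilde Z$ of independent examples and an independent uniform $U\in[k]^n$. Form $S$ by taking entry $U_i$ from column $i$, and call the unused entries *ghosts*. Following Haghifam et al. [12], set
$$\mathrm{CMI}^k_{\mathcal D}(\mathcal A)=I(W;U\mid\tilde Z).$$
The case $k=2$ is due to Steinke and Zakynthinou [21], who showed that it controls generalization.

**Theorem 1.1** ([21]). *The expected difference between the risk and the empirical risk of $W$ is at most $\sqrt{2\,\mathrm{CMI}^2_{\mathcal D}(\mathcal A)/n}$.*

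Larger supersamples lead back to ordinary mutual information.

**Theorem 1.2** ([12]). *For all $k$, $\mathrm{CMI}^k_{\mathcal D}(\mathcal A)\le I(W;S)$. If $W$ takes finitely many values, the two sides agree in the limit $k\to\infty$.*

The two ends of this scale behave very differently. At $k=2$, a class of VC dimension $d$ has an empirical risk minimizer with information $O(d\log n)$ [21], and stable compression removes the logarithm for classes such as halfspaces [13]. Hanneke and Wang [14] treat VC classes under the evaluated variant, in which only losses are revealed. At $k=\infty$, even thresholds need unbounded information [5, 16, 19], and the dividing line is the Littlestone dimension [18, 20]. Theorem 1.2 has been extended to other supersample designs [17], but such limits concern one algorithm and one distribution. They do not say how much information a learning *problem* requires at a given $k$.

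We study that quantity. For $0<\varepsilon<1/2$, call a learner *$\varepsilon$-accurate* if $\mathbb E R_{\mathcal D}(W)\le\varepsilon$ for every realizable $\mathcal D$. Define
$$\mathsf C_k(\mathcal H,\varepsilon)=\inf_{n}\ \inf_{\varepsilon\text{-accurate }\mathcal A}\ \sup_{\text{realizable }\mathcal D}\ \mathrm{CMI}^k_{\mathcal D}(\mathcal A).$$
The answer involves two combinatorial dimensions, defined in Section 1.2. The first, $\mathrm{ord}(\mathcal H)$, counts independent thresholds in $\mathcal H$. The second, $\mathrm{arr}(\mathcal H)$, counts independent thresholds and point functions together.

**Theorem 1.3** (Main theorem). *Let $\mathcal H$ have finite VC dimension. There is an integer $\kappa(\mathcal H)$, with*
$$\mathrm{ord}(\mathcal H)\le\kappa(\mathcal H)\le\mathrm{arr}(\mathcal H)\le\mathrm{VC}(\mathcal H),$$
*such that the following hold for every $k\ge2$ and $0<\varepsilon<1/2$.*

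1. $\lim_{\varepsilon\to0}\mathsf C_k(\mathcal H,\varepsilon)=\kappa(\mathcal H)\log k$.
2. $(1-2\varepsilon)\,\mathrm{ord}(\mathcal H)\log k\le \mathsf C_k(\mathcal H,\varepsilon)\le(1-2\varepsilon)\,\kappa(\mathcal H)\log k$.
3. *$\kappa(\mathcal H)=0$ if and only if $\mathcal H$ has finite Littlestone dimension.*
4. *If $\mathcal H$ is definable in an o-minimal expansion of the real field, then*
$$\mathsf C_k(\mathcal H,\varepsilon)=(1-2\varepsilon)\,\mathrm{ord}(\mathcal H)\log k.$$

For example, at $k=2$, learning halfspaces in $\mathbb R^d$ to vanishing error costs exactly $d$ bits. No quantity of data, added noise or improper prediction lowers this cost.

### 1.1 Contributions

1. We show that the optimal information is quantized in units of $\log k$. A single learner comes arbitrarily close to the upper bound for all $k$ at once (Section 2).
2. We give a lower bound with the exact constant, using a membership test built from the discrete Hilbert transform (Section 3.1).
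3. We give an upper bound of at most one unit of $\log k$ per VC dimension, with no additive term and no growth as $\varepsilon\to0$ (Section 3.2).
4. We show that the bounds meet for all definable classes, and we evaluate them for standard models (Section 4).

### 1.2 Definitions and Conventions

Logarithms are natural, and $h_2$ is the binary entropy function. Data distributions are discrete throughout. This avoids questions of measurability and is no restriction when $\mathcal X$ is countable. The output space of a learner may carry any $\sigma$-algebra that makes the evaluations $w\mapsto w(x)$ measurable.

**Definition 1.4.** An *$s$-array of size $M$* for a class $\mathcal G$ consists of points $x_{i,j}$ and bits $\alpha_i,\beta_i$, for $i\in[s]$ and $j\in[M]$, with the following property. For every $a\in[M]^s$, some $g\in\mathcal G$ satisfies
$$g(x_{i,j})=\begin{cases}\alpha_i,&j<a_i,\\ 1-\alpha_i,&j=a_i,\\ \beta_i,&j>a_i,\end{cases}\qquad\text{for all }i,j.$$
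Row $i$ is a *threshold row* if $\beta_i\ne\alpha_i$, and a *point row* otherwise. A *grid* is an array with only threshold rows. We let $\mathrm{arr}(\mathcal G)$ be the largest $s$ for which $\mathcal G$ has $s$-arrays of every size. We define $\mathrm{ord}(\mathcal G)$ in the same way using grids.

These are single-formula analogues of dp-rank and op-dimension in model theory [10, 11]. An $s$-array gives $M^s$ labelings of at most $sM$ points. Therefore
$$\mathcal H\text{ has }O(N^p)\text{ labelings on }N\text{ points}\quad\Longrightarrow\quad\mathrm{arr}(\mathcal H)\le p.\tag{1}$$
In particular, Sauer's lemma gives $\mathrm{arr}(\mathcal H)\le\mathrm{VC}(\mathcal H)$. By a theorem of Shelah and Hodges (see [2]), $\mathrm{ord}(\mathcal H)\ge1$ if and only if the Littlestone dimension is infinite.

## 2 Connections between $\mathrm{CMI}^k$ and Membership Tests

Let a learner on $N$ examples have output density $p(w\mid z)$ on the sample $z$. Only countably many samples are in play at any time, so a dominating measure exists, and comparisons of densities do not depend on its choice outside null sets. Write $z^{j\leftarrow z'}$ for $z$ with entry $j$ replaced by $z'$, and put
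$$q_j^{\mathcal D}(z,w)=\mathcal D\{z':p(w\mid z^{j\leftarrow z'})\ge p(w\mid z)\}.$$
This is the p-value of the likelihood-ratio test for membership of $z_j$. For fixed $w$ and fixed remaining entries,
$$\mathbb P_{z_j\sim\mathcal D}\big[q_j^{\mathcal D}(z,w)<c\big]\le c.\tag{2}$$
We say that index $j$ is *traced at level $c$* if $q_j^{\mathcal D}<c$.

**Definition 2.1.** Let $\kappa(\mathcal H)$ be the least integer $s\ge0$ with the following property. For every $\varepsilon>0$ there are a learner and a constant $c>0$ such that, for every finitely supported realizable $\mathcal D$,
$$\mathbb P\big[R_{\mathcal D}(W)\le\varepsilon\text{ and at most }s\text{ indices are traced at level }c\big]\ge c.\tag{3}$$

This requirement is weak, since $c$ may be tiny. It nevertheless determines the optimal information.

**Theorem 2.2.** *Suppose that $\kappa=\kappa(\mathcal H)$ is finite.*

*(a) For all $0<\varepsilon<1/2$ and $\delta>0$, some $\varepsilon$-accurate learner satisfies $\mathrm{CMI}^k_{\mathcal D}\le((1-2\varepsilon)\kappa+\delta)\log k$ for all $k\ge2$ and all realizable $\mathcal D$.*

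*(b) For every $k\ge2$, $\lim_{\varepsilon\to0}\mathsf C_k(\mathcal H,\varepsilon)=\kappa\log k$.*

For (a), we run the learner on a small random subsample and tilt its law smoothly toward the event in (3). A traced point costs at most $\log k$. All other dependence on one example changes the output density by a factor $1+O(1/n)$, so its total cost vanishes. For (b), we use the fact that an integer-valued variable with mean below $\kappa$ is at most $\kappa-1$ with positive probability.

The next two lemmas are our tools for lower and upper bounds.

**Lemma 2.3.** *Consider a rule that flags entries of $\tilde Z$ using only $(W,\tilde Z)$. Suppose that it flags $a$ training entries in expectation, and that in each column it flags some ghost with probability at most $b\le1/2$. Then*
$$\mathrm{CMI}^k_{\mathcal D}(\mathcal A)\ge(a-nb)\log k-n\,h_2(b).$$

**Lemma 2.4.** *Suppose that for every $\varepsilon>0$ there are a learner on $N$ examples and constants $Q,c_0>0$ with the following property. For every finitely supported realizable $\mathcal D$, there are lists $L_1,\dots,L_N$ of at most $Q$ classifiers each, where $L_j$ depends only on $\mathcal D$ and the examples other than the $j$th, such that*
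$$\mathbb P\big[R_{\mathcal D}(W)\le\varepsilon\text{ and }W\in L_j\text{ for all but at most }s\text{ indices }j\big]\ge c_0.$$
*Then $\kappa(\mathcal H)\le s$.*

The proofs for this section are in Appendix A.

## 3 Sharp Bounds based on Arrays

### 3.1 A Lower Bound via Hypothesis Testing

**Theorem 3.1.** *Let $\mathcal H$ have $m$-grids of every size. For every $n$, every $k\ge2$ and every $\varepsilon$-accurate learner $\mathcal A$ on $n$ examples,*
$$\sup_{\mathcal D}\mathrm{CMI}^k_{\mathcal D}(\mathcal A)\ge(1-2\varepsilon)\,m\log k.$$

The first step is the Ramsey argument of Alon, Livni, Malliaris and Moran [2], also used in [16]. On a suitable subgrid, the mean prediction of the learner can jump only at training points. Accuracy forces these jumps to total at least $(1-2\varepsilon)m$.

We then need to detect a jump of height $\Delta$ with probability nearly $\Delta$, from one draw of $W$ and with almost no false positives. A normalized, truncated Hilbert transform does this. Its mean at a jump is the height of the jump, while its operator norm tends to zero.

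*Remark.* The proof gives a membership attack. On a suitable distribution it flags nearly $(1-2\varepsilon)m$ training points in expectation, at any prescribed false-positive rate. Attias et al. [4] prove tracing results for stochastic convex optimization, in dimension that grows with $n$. Here the class is fixed and $n$ is arbitrary.

### 3.2 An Upper Bound for Every VC Class

**Theorem 3.2.** *If $\mathcal H$ has finite VC dimension, then $\kappa(\mathcal H)\le\mathrm{arr}(\mathcal H)$.*

As in [21], we represent each labeling of the sample by the first hypothesis that realizes it in a fixed well-ordering. Our learner may use any accurate labeling. If every accurate representative depended on $s+1$ sample points, then the number of representatives on $N$ points would grow like $N^{s+1}$. This deletion count is in the spirit of Haussler [15]. On a Ramsey-homogeneous subsample, however, there are only $O(N^{\mathrm{arr}(\mathcal H)})$ labelings, by a finite form of the count over indiscernible sequences in [10].

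**Corollary 3.3.** *If $\mathcal H$ has finite Littlestone dimension, then $\kappa(\mathcal H)=0$ and $\mathsf C_k(\mathcal H,\varepsilon)=0$. Otherwise, every $\varepsilon$-accurate learner has worst-case information at least $(1-2\varepsilon)\log k$.*

Thus no class has an intermediate optimal growth rate, such as $\log\log k$. Letting $k\to\infty$ in Theorem 1.2 recovers the fact that classes of infinite Littlestone dimension need unbounded mutual information. Alon, Bassily and Moran [1] prove a related dichotomy for the number of public examples in private learning.

The proofs for this section are in Appendix B.

## 4 Exact Values for Parametric Classes

### 4.1 Definable Classes

Fix an o-minimal expansion of the real field. Call $\mathcal H=\{h_\theta:\theta\in\Theta\}$ *definable* if $\mathcal X\subseteq\mathbb R^d$, $\Theta\subseteq\mathbb R^p$ and $\{(x,\theta):h_\theta(x)=1\}$ are definable sets. The real field with exponentiation is o-minimal [22]. This therefore covers every fixed architecture built from arithmetic, comparisons, ReLU, sigmoid, tanh and softmax. A definable class has $O(N^p)$ labelings on $N$ points [3], so its VC dimension is finite.

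**Theorem 4.1.** *For every definable class, $\kappa(\mathcal H)=\mathrm{ord}(\mathcal H)$.*

This does not follow from Theorem 3.2. For instance, singletons in $\mathbb R$ have $\mathrm{arr}=1$ and $\mathrm{ord}=0$. Our learner keeps only accurate labelings that are realized by parameter sets of the largest available dimension. We show that, among these labelings, any point row can be replaced by a threshold row. The proof is in Appendix C.

Theorem 1.3 now follows from Theorems 2.2, 3.1, 3.2 and 4.1 and Corollary 3.3. The inequality $\mathrm{ord}\le\kappa$ comes from comparing Theorems 2.2(a) and 3.1.

### 4.2 Example: Models with Smooth Decision Boundaries

**Proposition 4.2.** *Let $h_\theta(x)=\mathbf 1\{f(x,\theta)>0\}$ on $\mathbb R^d\times\mathbb R^p$. Suppose that $f$ is $C^1$ near each of $(x_1,\theta_0),\dots,(x_s,\theta_0)$, and that $f=0$ and $\nabla_xf\ne0$ at these points. If the vectors $\nabla_\theta f(x_i,\theta_0)$ are linearly independent, then $\mathrm{ord}(\mathcal H)\ge s$.*

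Together with (1), this gives the following values for all $k$ and $\varepsilon$.

| Class | $\mathsf C_k(\mathcal H,\varepsilon)\big/\big((1-2\varepsilon)\log k\big)$ | VC dimension |
|---|---|---|
| Halfspaces in $\mathbb R^d$ | $d$ | $d+1$ |
| Degree-$r$ polynomial thresholds, $d\ge2$ | $\binom{d+r}{r}-1$ | $\binom{d+r}{r}$ |
| Intersections of $r$ halfspaces, $d\ge4$ | $rd$ | $\Theta(rd\log r)$ [7] |
| Any definable class with $p$ parameters | an integer at most $p$ | finite |

At $k=2$, a fixed architecture can therefore be learned with at most one bit per parameter, up to an arbitrarily small excess, whatever its depth.

*Remark (scope).* These results concern information alone. Our learners use very large samples and are not computationally efficient. For classes that are not definable, we prove integrality and the bounds of Theorem 1.3, but we do not know whether $\kappa=\mathrm{ord}$ always holds.

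## A Proofs of Section 2

The coordinates of $U$ are independent of each other and of $\tilde Z$. As in [12], the chain rule gives
$$\sum_i I(W;U_i\mid\tilde Z)\le \mathrm{CMI}^k_{\mathcal D}(\mathcal A)\le\sum_i I(W;U_i\mid\tilde Z,U_{-i}).\tag{4}$$

**Proof of Lemma 2.3.** If exactly one entry of column $i$ is flagged, let $V_i$ be its row. Otherwise let $V_i=\bot$. Let $E_i$ indicate the event $V_i\notin\{U_i,\bot\}$, which has probability at most $b$. When $V_i=U_i$, the pair $(V_i,E_i)$ determines $U_i$. Hence
$$H(U_i\mid V_i)\le h_2(b)+\mathbb P[V_i\ne U_i]\log k.$$
It follows that $I(W;U_i\mid\tilde Z)\ge I(V_i;U_i)\ge\mathbb P[V_i=U_i]\log k-h_2(b)$. Since $\sum_i\mathbb P[V_i=U_i]\ge a-nb$, the claim follows from (4). ∎

**Proof of Lemma 2.4.** Condition on all examples except the $j$th, and apply (2) to each member of $L_j$. This shows that the probability that $W\in L_j$ and $j$ is traced at level $c$ is at most $Qc$. The event in (3) therefore has probability at least $c_0-NQc$. Take $c=c_0/(NQ+1)$. ∎

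**Lemma A.1.** *Let $U$ be uniform on $[k]$. Given $U=u$, let $W$ have density $e_u+r_u$, where $e_u,r_u\ge0$ and $r_u\le(1+t)r_{u'}$ for all $u,u'$. Then*
$$I(W;U)\le\Big(\frac1k\sum_u\int e_u\Big)\log k+t^2.$$

*Proof.* Let $\bar e$ and $\bar r$ be the averages over $u$. The log-sum inequality gives
$$I(W;U)\le\frac1k\sum_u\int\Big(e_u\log\frac{e_u}{\bar e}+r_u\log\frac{r_u}{\bar r}\Big).$$
For the first term, use $e_u\le k\bar e$. By $\log x\le x-1$, the second term is at most $\frac1k\sum_u\int(r_u-\bar r)^2/\bar r$. This is at most $t^2$, because $|r_u-\bar r|\le t\bar r$. ∎

**Proof of Theorem 2.2(a).** Fix a small $\varepsilon_0>0$. Take a learner on $N$ examples and a constant $c$ that satisfy (3) with $s=\kappa$ and accuracy $\varepsilon_0$. Fix $\tau\in(0,1)$ and $n\ge4/c$. Below, $C$ denotes constants that depend only on $\varepsilon_0,N,c,\tau$.

*The learner.* Let $\psi$ clip real numbers to $[0,1]$. Given a sample $S$ of size $n$, with empirical distribution $\hat{\mathcal D}$, define
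$$\omega_S(z,w)=\tau+\psi\Big(2-\frac{R_{\hat{\mathcal D}}(w)}{\varepsilon_0}\Big)\,\psi\Big(\frac{2q_{(\kappa+1)}}{c}-1\Big).$$
Here $q_{(\kappa+1)}$ is the $(\kappa+1)$st smallest of the numbers $q_j=q_j^{\hat{\mathcal D}}(z,w)$, and equals $1$ if $N\le\kappa$.

The new learner $\mathcal B$ draws a pair $(\iota,W)$, with $\iota\in[n]^N$, from the density
$$\Omega_S^{-1}\,n^{-N}\,p(w\mid S_\iota)\,\omega_S(S_\iota,w),\tag{5}$$
where $\Omega_S$ is the normalizing constant. It outputs $W$. Applying (3) to $\hat{\mathcal D}$ shows that $c\le\Omega_S\le2$.

Under (5), the event $\omega_S=\tau$ has probability at most $\tau/c$. Outside this event, $W$ has empirical risk at most $2\varepsilon_0$, and at most $\kappa$ indices have $q_j<c/2$.

*Splitting the density.* Fix $i\in[n]$. Divide the pairs $(\iota,w)$ into three kinds:

1. $\iota$ does not contain $i$.
2. $\iota$ contains $i$ exactly once, at a position $j$ with $q_j\ge c/2$.
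3. All remaining pairs.

Let $r_{S,i}(w)$ be the contribution of the first two kinds to the output density, and let $e_{S,i}(w)$ be the contribution of the third. A uniform $\iota$ has at most $N^2/(2n)$ repeated pairs in expectation, and the tilt in (5) is at most $2/c$. Hence
$$\sum_i\int e_{S,i}\le\kappa+\frac{N\tau}{c}+\frac{N^2}{cn}.\tag{6}$$

Let $S'$ be a realizable sample that differs from $S$ only at $i$. We claim that
$$r_{S,i}\le(1+C/n)\,r_{S',i}.\tag{7}$$
Put $\nu(w)=n^{-N}\sum_{\iota\not\ni i}p(w\mid S_\iota)$. This function is the same for $S$ and $S'$.

For fixed $(z,w)$, replacing $S$ by $S'$ changes the empirical risk and each $q_j$ by at most $1/n$. Thus $|\omega_S-\omega_{S'}|\le C/n$. Before normalization, the contributions of the first kind for $S$ and $S'$ are therefore both at least $\tau\nu$, and they differ by at most $C\nu/n$. At most a fraction $N/n$ of the tuples contain $i$, so also $|\Omega_S-\Omega_{S'}|\le C/n$.

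For a pair of the second kind, at least $cn/2-1\ge cn/4$ indices $i'\ne i$ satisfy $p(w\mid S_{\iota^{j\leftarrow i'}})\ge p(w\mid S_\iota)$. Therefore
$$p(w\mid S_\iota)\le\frac4{cn}\sum_{i'\ne i}p(w\mid S_{\iota^{j\leftarrow i'}}).$$
When we sum over $\iota$, each tuple avoiding $i$ appears at most $N$ times on the right. So the second kind contributes at most $8N\nu/(cn)$ before normalization. This proves (7).

*Information and risk.* Condition on $(\tilde Z,U_{-i})$ and apply Lemma A.1, using (7). Summing over $i$ with (4) and (6) gives
$$\mathrm{CMI}^k_{\mathcal D}(\mathcal B)\le\Big(\kappa+\frac{N\tau}{c}+\frac{N^2}{cn}\Big)\log k+\frac Cn\qquad\text{for all }k\ge2.$$
By Theorem 1.1, the expected risk of $\mathcal B$ is at most $2\varepsilon_0+\tau/c+C/\sqrt n$. Given any $\eta\in(0,\varepsilon)$, choose $\varepsilon_0$, then $\tau$, then $n$, so that the risk is at most $\eta$ and the information is at most $(\kappa+\eta)\log k$ for all $k$.

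Finally, run $\mathcal B$ with probability $\lambda=(1-2\varepsilon)/(1-2\eta)$, and otherwise output a uniformly random constant classifier. The risk is at most $\lambda\eta+(1-\lambda)/2=\varepsilon$. Revealing which option was used can only increase the information, so the information is at most $\lambda(\kappa+\eta)\log k$. Taking $\eta$ small completes the proof. ∎

**Proof of Theorem 2.2(b).** The limit exists by monotonicity, and it is at most $\kappa\log k$ by (a). Suppose that it is smaller than $(\kappa-3\eta)\log k$ for some $\eta>0$. Then $\kappa\ge1$.

Given $\varepsilon>0$, choose a learner on $N$ examples with expected risk at most $\varepsilon\eta/\kappa$ and information at most $(\kappa-3\eta)\log k$, for every realizable $\mathcal D$.

Flag an entry of column $j$ if, together with some choice of one entry from each other column, it has $q_j^{\mathcal D}<c$. Every traced training entry is flagged. Given $U$, a ghost is independent of $W$ and of all other entries. So (2) and a union bound allow $b=k^Nc$ in Lemma 2.3.

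For small enough $c$, depending only on $N,k,\eta$, that lemma shows that the expected number of traced indices is at most $\kappa-2\eta$. By Markov's inequality, at most $\kappa-1$ indices are traced with probability at least $2\eta/\kappa$. The risk exceeds $\varepsilon$ with probability at most $\eta/\kappa$. Taking also $c\le\eta/\kappa$, we obtain (3) with $s=\kappa-1$. This contradicts the minimality of $\kappa$. ∎

## B Proofs of Section 3

**Proof of Theorem 3.1.** Assume $m\ge1$. Take a large grid, delete its last column, and reverse rows where necessary. We obtain distinct points $x_{i,j}$ on which $\mathcal H$ realizes every labeling that is nondecreasing along each row. Fix $\eta>0$, an integer $R$ and an even integer $K$.

*A homogeneous subgrid.* A set of $n+1$ columns carries $m(n+1)$ points, which we identify with $[m]\times[n+1]$ by keeping the order of the columns. For every labeled sample of size $n$ on these points and every test point among them, record the probability that $\mathcal A$ predicts $1$, rounded to a multiple of $\eta$. The record colors the set of columns, using finitely many colors.

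By Ramsey's theorem, a large enough grid has $mK$ columns whose $(n+1)$-subsets all have the same color. Number these columns $1,\dots,mK$ and split them into $m$ consecutive blocks of length $K$. Put $y_t=x_{\lceil t/K\rceil,t}$. Label the first half of each block $0$ and the second half $1$. The uniform distribution $\mathcal D$ on these $mK$ labeled points is realizable.

*Jumps of the mean prediction.* Let $T_1,\dots,T_n$ be the positions of the training points. Let $\mathcal E$ be the event that they are at distance more than $R$ from each other and from the ends of the blocks. Then $\mathbb P[\mathcal E]\to1$ as $K\to\infty$.

Fix a sample $S$ in $\mathcal E$. By homogeneity, $\mathbb P[W(y_t)=1\mid S]$ is within $\eta$ of a function $\phi(t)$ that is constant on each sample-free interval of a block. Let $\Delta_l$ be the jump of $\phi$ across $T_l$.

For unsampled $t<t'$ in one block, $\phi(t')-\phi(t)$ is at most the sum of the positive jumps in that block. Average this over $t$ in the first half and $t'$ in the second half, and sum over the blocks. We get
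$$\sum_{l=1}^n\Delta_l^+\ge m\big(1-2\,\mathbb E[R_{\mathcal D}(W)\mid S]-2\eta\big)-O(n/K).\tag{8}$$

*The test.* Write $w_t=w(y_t)$, extended by zero outside $[mK]$. Let $H_R=\sum_{u=1}^R1/u$, and define
$$J(w,t)=\frac1{H_R}\sum_{u=1}^R\frac{w_{t+u}-w_{t-u}}u\in[-1,1].$$
Flag a supersample entry at position $t$ if $J(W,t)>\eta$.

The sums $\sum_{u\le R}\sin(u\xi)/u$ are bounded uniformly in $R$ and $\xi$. By Parseval's identity, there is thus an absolute constant $C$ such that $\sum_tJ(w,t)^2\le CmK/H_R^2$ for every $w$. A ghost has a uniform position that is independent of $W$. Hence a given column contains a flagged ghost with probability at most
$$b=\frac{Ck}{\eta^2H_R^2}.$$

On $\mathcal E$, we have $\mathbb E[J(W,T_l)\mid S]\ge\Delta_l-2\eta$. Since $J\le\eta+\mathbf 1\{J>\eta\}$, training point $l$ is flagged with conditional probability at least $\Delta_l^+-3\eta$. By (8), the expected number of flagged training points is at least
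$$m(1-2\varepsilon-2\eta)-3n\eta-o(1)\qquad\text{as }K\to\infty.$$
Apply Lemma 2.3. Then let $K\to\infty$, $R\to\infty$ and $\eta\to0$, in that order. ∎

For the upper bounds, equip a class $\mathcal G$ with a well-ordering. For a finite collection $I$ of points, let $\Lambda_{\mathcal G}(I)$ be the set of $g\in\mathcal G$ that come first among all functions in $\mathcal G$ agreeing with $g$ on $I$. Then
$$|\Lambda_{\mathcal G}(I)|\le2^{|I|},\qquad I\subseteq I'\ \Longrightarrow\ \Lambda_{\mathcal G}(I)\subseteq\Lambda_{\mathcal G}(I').\tag{9}$$
We state the main lemma in a local form, which is also used in Appendix C.

**Lemma B.1.** *For all $d,s,M$ and $\varepsilon>0$ there are $N$ and $c_1>0$ with the following property. Let $\mathrm{VC}(\mathcal G)\le d$ and let $\mathcal D$ be finitely supported. Suppose that some $g_0\in\mathcal G$ has risk at most $\varepsilon$, and that*
$$B=\{g\in\mathcal G:R_{\mathcal D}(g)\le2\varepsilon\}$$
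*has no $(s+1)$-array of size $M$. Draw a sequence $X$ of at least $N$ independent instances. With probability at least $c_1$, some $g\in B\cap\Lambda_{\mathcal G}(X)$ lies in $\Lambda_{\mathcal G}(X_{-j})$ for all but at most $s$ indices $j$.*

*Proof.* **Step 1: a table of nets.** Call a tuple of instances a *net* if every $g\in\mathcal G$ that agrees with $g_0$ on it belongs to $B$. By the $\varepsilon$-net theorem, there is $r=r(d,\varepsilon)$ such that $r$ independent instances form a net with probability at least $1/2$.

Arrange $N=rL$ of the instances in an $r\times L$ table, where $L$ is chosen below. A *transversal* takes one entry from each row. Applying Jensen's inequality once for each row gives
$$\mathbb P[\text{all }L^r\text{ transversals are nets}]\ge2^{-L^r}=:c_1.$$
Assume from now on that this event holds.

**Step 2: few labelings on a homogeneous subtable.** A classifier labels each column with a letter from the alphabet $\{0,1\}^r$. It therefore labels a sequence of columns with a word. Put $q=(s+1)M$, and color each set of $q$ columns by the set of words that $B$ realizes on it. For any $\ell\ge q$, Ramsey's theorem provides $L=L(r,q,\ell)$ such that some $\ell$ columns are homogeneous for this coloring.

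We claim that no word realized by $B$ on these $\ell$ columns has a subsequence
$$a_0^{2M}\,b_1\,a_1^{2M}\cdots b_{s+1}\,a_{s+1}^{2M}\qquad\text{with }b_i\ne a_{i-1}\text{ for all }i.\tag{10}$$
Suppose that one does. For every $(j_1,\dots,j_{s+1})\in[M]^{s+1}$, the concatenation over $i$ of the words
$$a_{i-1}^{\,j_i-1}\,b_i\,a_i^{\,M-j_i}$$
is a subsequence of (10) of length $q$. By homogeneity, $B$ realizes all these words on the first $q$ homogeneous columns. In the $i$th group of $M$ columns, select a row of the table where $b_i$ and $a_{i-1}$ differ. The selected points form an $(s+1)$-array of size $M$ for $B$, which is a contradiction.

Split a realized word into maximal constant runs. At most $s+1$ runs are longer than $2M$. Otherwise, we could form (10) from the last $2M$ letters of $s+2$ long runs, together with the letter that immediately follows each of the first $s+1$ of them.

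The total number of runs is also bounded in terms of $r,s,M$. Otherwise, some adjacent pair $ab$ with $a\ne b$ would occur many times. The word would then have a long subsequence $abab\cdots$, which contains a word of the form (10).

A word is determined by the letters of its runs, the choice of which runs are long, the lengths of the short runs, and the lengths of all but one of the long runs. So $B$ realizes at most $C\ell^s$ words, where $C=C(r,s,M)$.

**Step 3: counting representatives.** Let $P$ index the $r\ell$ entries of the homogeneous subtable. For $J\subseteq P$, let $\gamma(J)=|B\cap\Lambda_{\mathcal G}(X_J)|$. Let $\gamma_t$ be the average of $\gamma(J)$ over sets of size $t$. Distinct representatives give distinct labelings, so $\gamma(P)\le C\ell^s$.

Choose $t_0\ge s+1$ with $r(1-1/r)^{t_0}\le1/2$. A random subset of size $t_0$ meets every row with probability at least $1/2$, and in that case it contains a net. The representative of the labeling given by $g_0$ then lies in $B$. Thus $\gamma_{t_0}\ge1/2$.

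Suppose that, for every $J$, every $g\in B\cap\Lambda_{\mathcal G}(X_J)$ is absent from $\Lambda_{\mathcal G}(X_{J\setminus j})$ for at least $s+1$ indices $j\in J$. By (9),
$$\sum_{j\in J}\gamma(J\setminus j)\le(|J|-s-1)\,\gamma(J).$$
Averaging gives $t\gamma_{t-1}\le(t-s-1)\gamma_t$. Hence $\gamma_t/\binom t{s+1}$ is nondecreasing for $t\ge t_0$, and
$$C\ell^s\ge\gamma(P)\ge\frac12\binom{r\ell}{s+1}\Big/\binom{t_0}{s+1}.$$
This fails for some $\ell$ that depends only on $r,s,M$. Fix that $\ell$, and with it $L$ and $N$.

We conclude that there are $J$ and $g\in B\cap\Lambda_{\mathcal G}(X_J)$ such that $g$ is absent from at most $s$ of the sets $\Lambda_{\mathcal G}(X_{J\setminus j})$. By (9), this $g$ has the required property. ∎

**Proof of Theorem 3.2.** Apply Lemma B.1 with $\mathcal G=\mathcal H$ and $s=\mathrm{arr}(\mathcal H)$. Let the learner output a uniformly random member of $\Lambda_{\mathcal H}(X)$. Lemma 2.4 then applies with $L_j=\Lambda_{\mathcal H}(X_{-j})$, $Q=2^N$ and $c_0=c_12^{-N}$. ∎

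**Proof of Corollary 3.3.** We use the global stability theorem of Bun, Livni and Moran [6]. If $\mathcal H$ has finite Littlestone dimension and $\varepsilon>0$, it provides a learner and a constant $c_0>0$ with the following property. For each realizable $\mathcal D$, one classifier $f_{\mathcal D}$ of risk at most $\varepsilon$ is output with probability at least $c_0$.

Lemma 2.4 with $L_j=\{f_{\mathcal D}\}$ gives $\kappa=0$, and Theorem 2.2(a) then gives $\mathsf C_k=0$. If instead the Littlestone dimension is infinite, then $\mathcal H$ has $1$-grids of every size, and Theorem 3.1 applies. ∎

## C Proofs of Section 4

We use the following standard facts about o-minimal expansions of the real field [8, Chapters 3, 4, 6, 7].

- The dimension of a finite union is the largest dimension of its members, and dimension is definable in families.
- A definable equivalence relation has a definable choice of representatives, uniformly in parameters.
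- The domain of finitely many definable maps has a finite partition into connected $C^1$ cells, on each of which every map is $C^1$ of constant rank. In a definable family, the number of cells can be bounded uniformly.
- For a definable subset of $V\times(0,1)$, there is a finite partition of $V$ into cells with the following property. Over each cell, the subset is a union of graphs of continuous definable functions and bands between consecutive graphs.

Call an array *thick in* a nonempty definable set $V\subseteq\Theta$ if each of its labelings is realized by a subset of $V$ of dimension $\dim V$.

**Lemma C.1.** *Let $\mathcal V$ be a definable family of subsets of $\Theta$, and let $s>\mathrm{ord}(\mathcal H)$. There is $M$ such that no $s$-array of size $M$ is thick in a member of $\mathcal V$.*

*Proof.* By induction on $e$, we find a size $M_e$ that excludes thick arrays with at most $e$ point rows. The size $M_0$ exists because $s>\mathrm{ord}(\mathcal H)$.

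Given $M_{e-1}$, use the product Ramsey theorem to choose $M'\ge M_{e-1}$ such that every two-coloring of $[M']^{s-1}$ is constant on a product of sets of size $M_{e-1}$. Suppose that an array of size $M\ge M'$ is thick in $V\in\mathcal V$ and has $e$ point rows, one of which is row $1$. Let $\rho=\dim V$.

For $b\in[M']^{s-1}$, let $V_b$ be the set of parameters in $V$ that realize the labeling indexed by $b$ on the first $M'$ columns of rows $2,\dots,s$. Write $x\sim_bx'$ if
$$\dim\{\theta\in V_b:h_\theta(x)\ne h_\theta(x')\}<\rho.$$
This is a definable equivalence relation. By thickness, the $M$ points of row $1$ are pairwise inequivalent for every $b$.

**Step 1: a curve of inequivalent points.** Let $F_b$ map each point of $\mathcal X$ to its $\sim_b$-representative. Partition $\mathcal X$ into $C^1$ cells on which every $F_b$ has constant rank. The number of cells is bounded in terms of $\mathcal H,\mathcal V,s,M'$.

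If $M$ exceeds this bound, some cell contains two points of row $1$. No $F_b$ is constant on that cell, so each has positive rank there. At a point of the cell, choose a tangent vector outside the kernels of all the differentials. Every $F_b$ is injective along a short definable $C^1$ arc with this tangent. We obtain a definable curve $\chi:(0,1)\to\mathcal X$ whose points are pairwise inequivalent for every $b$.

**Step 2: crossings are dense.** Fix $b$, and decompose the set $\{(\theta,u)\in V_b\times(0,1):h_\theta(\chi(u))=1\}$. Over each cell of $V_b$ we get continuous functions $0=g_0<g_1<\dots<g_r=1$, with a constant label on each band between consecutive graphs. After refining the cells, each $g_i$ is either constant or $C^1$ with nowhere vanishing differential.

Call $g_i$ a *crossing* if its cell has dimension $\rho$, it is nonconstant, and its two adjacent bands have different labels. A crossing is an open map. So the union $O_b$ of the images of all crossings is open.

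The set $O_b$ is also dense. If not, take an interval that avoids $O_b$ and the finitely many values of the constant $g_i$, and take distinct $u,u'$ in it. A parameter that labels $\chi(u)$ and $\chi(u')$ differently must lie in a cell of dimension below $\rho$, or in a level set $\{g_i=u\}$ or $\{g_i=u'\}$ of a nonconstant $g_i$. All these sets have dimension below $\rho$. Hence $\chi(u)\sim_b\chi(u')$, which contradicts Step 1.

**Step 3: a threshold row.** Choose $u^*\in\bigcap_bO_b$. For each $b$, choose a crossing $g^b$ and a parameter at which it takes the value $u^*$. Take a neighborhood $\mathcal N_b$ of this parameter, within its cell, on which the two functions adjacent to $g^b$ stay a fixed distance below and above $u^*$.

For small enough $\tau>0$, and for every $b$, the interval $[u^*-\tau,u^*+\tau]$ lies in $g^b(\mathcal N_b)$ and lies strictly between those adjacent functions throughout $\mathcal N_b$. Choose $u_0<u_1<\dots<u_{M_{e-1}}$ in this interval.

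For $1\le a\le M_{e-1}$, the set
$$\{\theta\in\mathcal N_b:u_{a-1}<g^b(\theta)<u_a\}$$
is nonempty and open in its cell, so it has dimension $\rho$. Its members give $\chi(u_j)$ one label for $j<a$ and the opposite label for $j\ge a$. The direction of this threshold depends only on $b$.

By the choice of $M'$, the direction is constant on a product of sets of size $M_{e-1}$. Restrict the other rows to those columns, and replace row $1$ by $\chi(u_1),\dots,\chi(u_{M_{e-1}})$. The result is a thick array of size $M_{e-1}$ with $e-1$ point rows, which is a contradiction. ∎

**Proof of Theorem 4.1.** Let $m=\mathrm{ord}(\mathcal H)$. It remains to show that $\kappa(\mathcal H)\le m$. For $0\le\rho\le p$, define
$$\mathcal G_\rho=\big\{g\in\{0,1\}^{\mathcal X}:\ \dim\{\theta:h_\theta=g\text{ on }I\}\ge\rho\text{ for every finite }I\subseteq\mathcal X\big\}.$$
Then $\mathcal H\subseteq\mathcal G_0$ and $\mathrm{VC}(\mathcal G_\rho)\le\mathrm{VC}(\mathcal H)$.

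Any finite labeling that is realized by a parameter set of dimension at least $\rho$ extends to a member of $\mathcal G_\rho$. Indeed, by the formula for the dimension of a finite union, it extends to every larger finite set with the same property. Compactness of $\{0,1\}^{\mathcal X}$ then gives an extension to all of $\mathcal X$.

We now choose a radius at which the available dimension stops increasing. A similar device is used with the Littlestone dimension in [9]. Fix $\varepsilon>0$ and put $\varepsilon_\rho=4^{\rho-p}\varepsilon/2$. Given a finitely supported realizable $\mathcal D$, let $\rho$ be the largest index such that $\mathcal G_\rho$ contains a classifier of risk at most $\varepsilon_\rho$. Set
$$B=\{g\in\mathcal G_\rho:R_{\mathcal D}(g)\le2\varepsilon_\rho\}.$$

By uniform convergence, there is a labeled sample $S_0$, of size depending only on $\mathcal H$ and $\varepsilon$, on which every member of $\mathcal G_0$ has empirical risk within $\varepsilon_0$ of its risk. Let $V$ be the set of parameters with empirical risk at most $3\varepsilon_\rho$ on $S_0$. As $\mathcal D$ varies, $V$ stays within one definable family.

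We have $\dim V\le\rho$. Otherwise, some labeling of $S_0$ with empirical risk at most $3\varepsilon_\rho$ would extend to a member of $\mathcal G_{\rho+1}$. That member would have risk at most $4\varepsilon_\rho=\varepsilon_{\rho+1}$, contrary to the choice of $\rho$.

On the other hand, let $g\in B$ and let $I$ be finite. The parameters that agree with $g$ on $I$ and on the instances of $S_0$ form a subset of $V$ of dimension at least $\rho$. Hence every array for $B$ is thick in $V$. By Lemma C.1, $B$ has no $(m+1)$-array of size $M$, where $M$ depends only on $\mathcal H$ and $\varepsilon$.

Apply Lemma B.1 to $\mathcal G_\rho$ with accuracy $\varepsilon_\rho$, taking the largest $N$ and the smallest $c_1$ over the $p+1$ possible values of $\rho$. Let the learner output a uniformly random member of $\bigcup_{\rho'}\Lambda_{\mathcal G_{\rho'}}(X)$. Lemma 2.4 applies with
$$s=m,\qquad L_j=\bigcup_{\rho'}\Lambda_{\mathcal G_{\rho'}}(X_{-j}),\qquad Q=(p+1)2^N,\qquad c_0=c_1/Q.$$
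Therefore $\kappa(\mathcal H)\le m$. ∎

**Proof of Proposition 4.2.** Put $v_i=\nabla_xf(x_i,\theta_0)$. For $\theta$ near $\theta_0$, the function $u\mapsto f(x_i+uv_i,\theta)$ is increasing on a fixed interval around $0$. By the implicit function theorem, it has a unique zero $g_i(\theta)$ there, and $\nabla g_i(\theta_0)$ is a nonzero multiple of $\nabla_\theta f(x_i,\theta_0)$. So $(g_1,\dots,g_s)$ is a submersion at $\theta_0$, and its image contains a box around $0$. Points on the $s$ segments, with coordinates inside this box, form grids of every size. ∎

**The entries of the table.** A $p$-dimensional vector space of functions induces $O(N^{p-1})$ sign patterns on $N$ points. Intersections of $r$ halfspaces therefore induce $O(N^{rd})$ labelings. With (1) and [3], this gives all the upper bounds.

For the lower bounds, apply Proposition 4.2 as follows.

- For halfspaces, take $d$ affinely independent points on a hyperplane.
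- For intersections, take a polyhedron with $r$ facets and $d$ affinely independent points in the relative interior of each facet.
- For polynomial thresholds, take the surface $x_d=x_1^r$. The polynomials of degree at most $r$ that vanish on it are the scalar multiples of $x_d-x_1^r$. So the monomial feature vectors of its points span a space of dimension $\binom{d+r}{r}-1$. ∎
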